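\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ff}{\boldsymbol{f}}

\begin{document}

\title{Optimal Coding Functions Beyond Pairwise Message Sharing: The Binary Threshold and Bounds on Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the function that the relay decodes and forwards on a finite-field multi-way relay channel, when each message is known to at most $t$ users and every user wants all messages. The function is optimal if its length equals the largest number of symbols that a user is missing. For $t=2$, Ong, Johnson, and Kellett built a sparse optimal function over every field. We show that an optimal function exists over a field of order $F$ whenever $t\le 2F+1$ and each user holds at least $d_0(t)$ symbols. Our function is also local: every symbol is encoded or decoded from at most $r(t)$ others. Both constants are $t^{O(t)}$, whatever the number of users and the message lengths. For the binary field, the range $t\le5$ is best possible: some six-wise sharing patterns have no optimal function, linear or not, although their users hold arbitrarily many symbols. We also show that locality must grow at least polynomially. For some $t$-wise patterns with arbitrarily long messages, every optimal function forces some user to read $\Omega(t^{0.29})$ function symbols to recover one message symbol.
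\end{abstract}

\section{Introduction}

In this paper, $L$ users exchange all their messages through a relay that observes a noisy finite-field sum of their inputs. Each message may be known in advance to as many as $t$ users. In functional-decode-forward coding, the relay decodes a function of the messages and broadcasts it.

Ong, Johnson, and Kellett~\cite{ojk} treated pairwise sharing, $t=2$. For any number of users, their function has exactly the smallest possible length, and it works over every field. Moreover, each of its symbols is a sum of at most three message symbols, and a user recovers each missing symbol by a few subtractions.

We ask how far beyond pairs these properties can be kept. Over the binary field the answer is five, provided that each user holds at least a constant number of symbols. Bounded encoding and decoding work per symbol is possible for every fixed $t$, over any field, if the message lengths are multiples of a small integer. In the worst case, however, a user must read $\Omega(t^{0.29})$ symbols of an optimal function to obtain one message symbol.

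\subsection{A Challenge: Exact Length with a Small Field and Local Decoding}

Over a large field, optimal functions are easy to find. If $F\ge L$, results on network-coded broadcast give one in which each symbol combines at most $L$ message symbols~\cite{sung}. A greedy argument, recalled in Section~\ref{sec:proof}, gives an optimal function when $F\ge t$. Over smaller fields, existence of a linear one is a matroid representation problem, and it can fail~\cite{yu}.

Neither positive result controls decoding, because a sparse matrix may have a dense inverse. Local decoding has been studied for index codes~\cite{haviv,natarajan}, mainly with unicast demands. For full exchange with $t\ge3$, we know of no earlier optimal function whose decoding locality is bounded in terms of $t$ alone, over any field.

A natural plan is to cut the symbols into short blocks and code each block at random. This meets two obstacles. First, users hold slightly different numbers of symbols in a block, so some length is wasted. Second, a random square binary matrix is singular with constant probability, and every user needs a nonsingular one. Our construction leaves a few dimensions of each block unfinished for each user. It then completes them using symbols that belong to no block. We arrange that the contributions meant for other, dissimilar users can be cancelled at once, so no long decoding chains arise.

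\section{Main Results}

\subsection{Channel Model}

Let $\FF$ be the field of order $F$. As in~\cite{ojk}, the uplink is $Y_0=X_1+\dots+X_L+N_0$ over $\FF$, and the downlink is any memoryless broadcast channel.

We list all message symbols in one vector $W=(W_e)_{e\in E}\in\FF^E$. User $a$ knows the symbols in $S_a\subseteq E$ and wants the rest. The \emph{pattern} $(S_a)$ is \emph{$t$-wise} if each symbol lies in at least one and at most $t$ of these sets. A \emph{message} consists of all symbols with a given set of holders. Put
\[
d=\min_a|S_a|,\qquad \ell=|E|-d .
\]
A function $\ff:\FF^E\to\FF^\ell$ is \emph{optimal} if, for every $a$, the pair $(\ff(W),W_{S_a})$ determines $W$. No shorter function can do this, as some user is missing $\ell$ symbols.

An optimal function is \emph{$r$-local} if
\begin{itemize}
\item each symbol of $\ff$ depends on at most $r$ message symbols, and
\item each user can compute any one $W_e$ from at most $r$ symbols, taken from $\ff(W)$ and its own symbols.
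\end{itemize}

Every linear $\ff$ is matched to the uplink. Assign each symbol to one of its holders, and let user $a$ compute $U_a$ by applying $\ff$ to its assigned symbols, with zeros elsewhere. Then $\ff(W)=\sum_aU_a$, which the relay can decode at any rate below $\log_2F-H(N_0)$~\cite[Lemma~1]{ojk}. From now on we therefore study only $\ff$. Locality refers to $\ff$, and not to the channel codes that carry it.

\subsection{Results}

Call $\FF$ \emph{$t$-sufficient} if every pattern with at most $t$ users has an optimal linear function over $\FF$. Our main result reduces any number of users to $t$ users.

\begin{theorem}\label{thm:main}
For each $t\ge2$ there are constants $d_0(t)$ and $r(t)$, both $t^{O(t)}$, such that the following hold.
\begin{enumerate}
\item If $\FF$ is $t$-sufficient, then every $t$-wise pattern with $d\ge d_0(t)$ has an $r(t)$-local optimal linear function over $\FF$.
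\item If $t\le2F+1$, then $\FF$ is $t$-sufficient. In particular, every finite field is $5$-sufficient.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Over any finite field, a $t$-wise pattern whose message lengths are multiples of $\lceil\log_Ft\rceil$ has a $t^{O(t)}$-local optimal linear function. If $F\ge t$, this covers all $t$-wise patterns.
\end{corollary}

The next result shows that five is the exact binary threshold.

\begin{theorem}\label{thm:six}
Let $t=\binom{F+2}{2}$, so that $t=6$ when $F=2$. For all $L\ge t$ and $d\ge2$, some $t$-wise pattern with $L$ users, each holding $d$ symbols, has no optimal function over $\FF$, linear or not. For $d=2$, this pattern is $(F+1)$-wise.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:six} pads a classical obstruction with a common message (see the Appendix). The new half of the threshold is Theorem~\ref{thm:main}. The case $d=2$ shows that, in the binary case, a lower bound on $d$ is needed as soon as $t=3$. The obstruction uses one-symbol messages, so it concerns exact length rather than capacity.
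\end{remark}

Finally, we bound from below the number of \emph{function} symbols that a user must read. This is the resource counted in~\cite{haviv,natarajan}.

\begin{theorem}\label{thm:lower}
For all $t\ge4$ and $\mu\ge1$, there is a pattern with at most $t$ users, and with all message lengths multiples of $\mu$, that has the following property. For every finite field and every optimal function, linear or not, some user must in the worst case read at least $(t/16)^{0.29}$ function symbols to recover one particular message symbol. This holds even if the user reads adaptively and uses all its own symbols.
\end{theorem}

By Corollary~\ref{cor}, these patterns do have optimal functions when $\lceil\log_Ft\rceil$ divides $\mu$.

Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor}. Section~\ref{sec:lower}, which can be read on its own, proves Theorem~\ref{thm:lower}.

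\section{The Construction of Local Optimal Functions for $t$-wise Message Sharing}\label{sec:construction}

\subsection{From Functions to Linear Maps}

Users may ignore symbols, so we assume that $|S_a|=d$ for all $a$. Some symbols may then lie in no $S_a$. We identify $e\in E$ with a unit vector, and write $\FF^S$ for the vectors supported on $S$. The \emph{weight} of a vector is the size of its support.

A linear map $\Phi:\FF^E\to\FF^d$ is \emph{good} if it is bijective on every $\FF^{S_a}$. A good map is \emph{$w$-sparse} if each $\Phi(e)$ has weight at most $w$, and each unit vector of $\FF^d$ has a preimage of weight at most $w$ in every $\FF^{S_a}$.

\begin{proposition}\label{prop:map}
A good map exists if and only if an optimal linear function exists. A $w$-sparse good map yields a $(2w^2+1)$-local optimal linear function.
\end{proposition}

\begin{IEEEproof}
The row space of an optimal linear function is a complement of every $\FF^{S_a}$. It is therefore the kernel of a good map.

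Conversely, let $\Phi$ be good and $w$-sparse (every good map is $d$-sparse). For $e\notin S_a$, let $c_{a,e}$ be the unique vector in $(e+\FF^{S_a})\cap\ker\Phi$. Its weight is at most $w^2+1$. Define $f_e=\langle c_{1,e},W\rangle$ for $e\notin S_1$. Each $c\in\ker\Phi$ equals $\sum_{e\notin S_1}c(e)\,c_{1,e}$, because the difference lies in $\FF^{S_1}\cap\ker\Phi=\{0\}$. So user $a$ obtains $\langle c_{a,e},W\rangle$ from at most $w^2+1$ function symbols. It then obtains $W_e$ using at most $w^2$ of its own symbols.
\end{IEEEproof}

\begin{proposition}\label{prop:few}
Every family of at most $2F+1$ sets of equal size has a good map.
\end{proposition}

\begin{IEEEproof}
We prove a stronger statement by induction on $|E|$. Given at most $2F+1$ subsets $S_a\subseteq E$ of any sizes, and $0\le k\le|E|$, there is a subspace $K$ of codimension $k$ such that, for each $a$,
\[
K\cap\FF^{S_a}=\{0\}\quad\text{or}\quad K+\FF^{S_a}=\FF^E .
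\]
This is trivial for $k\in\{0,|E|\}$, so let $0<k<|E|$ and fix $e\in E$. The condition is unchanged when $(K,S_a,k)$ is replaced by $(K^\perp,E\setminus S_a,|E|-k)$. We may thus assume that $e$ lies in at most $F$ of the sets.

By induction, there is a surjection $\Phi:\FF^{E\setminus\{e\}}\to\FF^k$ that is injective or surjective on each $\FF^{S_a\setminus\{e\}}$. Among the images of these spaces with $e\in S_a$, at most $F$ are proper subspaces. Together they contain at most $1+F(F^{k-1}-1)<F^k$ vectors. Choose $\Phi(e)$ outside them, and take $K=\ker\Phi$.
\end{IEEEproof}

For the rest of this section, $\FF$ is $t$-sufficient. We use the constants
\begin{gather*}
\Delta=12t^2,\quad s=(53t^2)^t,\quad m=8s,\quad \kappa=4mst,\\
\theta_j=(8t^2)^j\kappa m\quad(0\le j\le t),\\
h=2t\theta_t,\quad G=48t^2h,\quad d_0=2G,
\end{gather*}
all of which are $t^{O(t)}$, and we assume that $d\ge d_0$. For a set $J$ of users, write $S_J=\bigcup_{a\in J}S_a$ and $C_J=\bigcap_{a\in J}S_a$.

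\subsection{Two Tools for Splitting Sets}

The first tool is the multicolor form of the Beck--Fiala theorem~\cite{beck,doerr}. We include its short proof.

\begin{lemma}\label{lem:round}
Consider a family of subsets of $E$ in which each symbol lies in at most $\nu$ members. For any probability vector $(p_0,\dots,p_N)$, there is a partition $E_0,\dots,E_N$ of $E$ with $\big||A\cap E_i|-p_i|A|\big|\le2\nu$ for every member $A$ and every $i$.
\end{lemma}

\begin{IEEEproof}
Start with $x_{e,i}=p_i$, and call a variable floating if it lies in $(0,1)$. We move only floating variables. We preserve each $\sum_ix_{e,i}$, and each $\sum_{e\in A}x_{e,i}$ that has more than $2\nu$ floating terms. If $\phi>0$ variables float, they appear in at most $\phi/2$ equations of the first kind and in fewer than $\phi/2$ of the second. Hence we can move until one more variable reaches $0$ or $1$. Eventually all variables are integers, and they define the partition. A sum changes by at most $2\nu$ after we stop preserving it.
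\end{IEEEproof}

Call a set $R$ of symbols \emph{balanced} for a set $Q$ of users if $|R\cap S_a|$ is the same for all $a\in Q$. The second tool follows Alon and Berman~\cite{alonberman}. It rests on the Steinitz lemma~\cite{steinitz}: in a normed space of dimension at most $t$, vectors of norm at most $1$ that sum to zero can be ordered so that all partial sums have norm at most $t$.

\begin{lemma}\label{lem:pieces}
Let $|Q|\le t$, and let the numbers $|R\cap S_a|$, $a\in Q$, differ by at most $2\Delta$. Then $R$ splits into balanced sets of size at most $s$ and a remainder of size less than $s$. If $R$ is balanced, so is the remainder.
\end{lemma}

\begin{IEEEproof}
Fix $b\in Q$, and give each $e\in R$ the vector $(1_{e\in S_a}-1_{e\in S_b})_{a\in Q}$. Apply the Steinitz lemma, in the maximum norm, to these vectors minus their mean. In the resulting order, the partial sums of the original vectors have norm at most $2t+2\Delta$. They take at most $(4t+4\Delta+1)^t\le s$ values. If $|R|\ge s$, two of the first $s+1$ partial sums coincide, counting the empty sum. The symbols between them form a balanced set. Remove it and repeat.
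\end{IEEEproof}

\subsection{Dividing the Users into Clusters and the Symbols into Blocks}

Join users $a$ and $b$ if $|S_a\triangle S_b|\le d/(4t)$, and call the connected components \emph{clusters}. If $J$ is connected, each symbol of $S_J\setminus C_J$ lies in $S_a\triangle S_b$ for some edge $ab$ of a spanning tree of $J$. For $|J|\le t+1$ this gives $|S_J\setminus C_J|\le d/4$, so $C_J\ne\emptyset$ and $|J|\le t$. Hence every cluster $Q$ satisfies
\begin{equation}\label{eq:cluster}
|Q|\le t,\qquad |S_Q\setminus C_Q|\le d/4 .
\end{equation}

Write $d=\sum_{i=1}^N(g_i+m)$ with integers $G\le g_i\le3G$. This is possible because $d\ge G+m$ and $m\le G$.

\begin{proposition}\label{prop:blocks}
There is a partition of $E$ into a set $E_0$ and \emph{blocks} $E_1,\dots,E_N$ such that, for all $i\ge1$ and all clusters $Q$:
\begin{enumerate}
\item[(a)] $g_i\le|S_a\cap E_i|\le g_i+m$ for every user $a$;
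\item[(b)] $|(S_a\setminus S_b)\cap E_i|\ge g_i/(8t)$ if $a$ and $b$ are in different clusters;
\item[(c)] some $R_{Q,i}\subseteq S_Q\cap E_i$ of size at most $m/2$ satisfies $|(S_a\cap E_i)\setminus R_{Q,i}|=g_i$ for all $a\in Q$;
\item[(d)] $|(S_Q\setminus C_Q)\cap E_0|\le Nm/2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix $a$, and give each user $b$ outside its cluster the mass $|S_a\cap S_b|$. The total mass is at most $(t-1)d$. Put each user of mass above $d/4$ in a class by itself. Fill further classes with the other users, closing a class once its mass exceeds $d/4$; these classes have mass at most $d/2$. We get at most $4t$ classes $J$, and each \emph{witness set} $S_a\setminus S_J$ has at least $d/(8t)$ symbols.

Apply Lemma~\ref{lem:round} to all the sets $S_a$, all witness sets, and all the sets $S_Q\setminus C_Q$. Take $p_0=6sN/d$ and $p_i=(g_i+2s)/d$. Here $\nu\le6t^2$, so every error is at most $\Delta\le s/(4t)$.

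Thus $|S_a\cap E_i|$ is within $\Delta$ of $g_i+2s$, which gives (a). For (b), note that $S_a\setminus S_b$ contains a witness set. For (d), use~\eqref{eq:cluster} to get the bound $6sN/4+\Delta\le4sN$.

For (c), apply Lemma~\ref{lem:pieces} to $S_Q\cap E_i$ and remove the remainder. All users of $Q$ now have the same count, which lies between $g_i$ and $g_i+3s$. Bring it down to $g_i$ by removing at most $3s$ further symbols of $C_Q$. There are enough of them, since $|C_Q\cap E_i|\ge\frac34(g_i+2s)-2\Delta\ge4s$.
\end{IEEEproof}

\subsection{Coding the Leftover Symbols of a Cluster}

The \emph{leftover} symbols of cluster $Q$ are
\[
X_Q=(S_Q\cap E_0)\cup\textstyle\bigcup_{i\ge1}R_{Q,i}.
\]
Each user of $Q$ holds exactly $d-\sum_ig_i=Nm$ of them. Give $Q$ a set of $m$ coordinates for each block, called its \emph{slots} in that block.

\begin{proposition}\label{prop:left}
There is an $s$-sparse map $\pi_Q:\FF^{X_Q}\to\FF^{Nm}$ that is good for the sets $S_a\cap X_Q$, $a\in Q$. It sends each $e\in R_{Q,i}$ to the unit vector of a slot in block $i$. Each slot lies in the support of at most $s+1$ of the vectors $\pi_Q(e)$.
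\end{proposition}

\begin{IEEEproof}
Let $Y=C_Q\cap E_0$ and $R=X_Q\setminus Y$. Each user of $Q$ holds $Nm-|Y|$ symbols of $R$, so $R$ is balanced. By (c) and (d), we can send the symbols of $R$ to distinct slots, with $R_{Q,i}$ going to block $i$.

Split $R$ into balanced pieces of size at most $s$, by Lemma~\ref{lem:pieces}. For each piece $R'$, $t$-sufficiency gives a subspace of $\FF^{R'}$ that is a complement of every $\FF^{R'\cap S_a}$, $a\in Q$. Take a basis of this subspace, and transfer it to the slots of $R'$. Take also the unit vectors of all unused slots. In total we have taken
\[
|R|-(Nm-|Y|)+(Nm-|R|)=|Y|
\]
vectors. Assign them bijectively to $Y$.

Every user of $Q$ holds all of $Y$. So it has the unit vector of each unused slot, and, for each piece $R'$, it has $|R'|$ vectors that span the slots of $R'$. The claims follow.
\end{IEEEproof}

Different clusters will now share coordinates. Fix a block $i$. Draw an arc from $Q$ to $Q'\ne Q$ if some $e\in E_0\cap S_Q\cap S_{Q'}$ has a slot of block $i$ in the support of $\pi_Q(e)$. Every out-degree is at most $m(s+1)(t-1)<\kappa/2$. Hence every subgraph has a vertex of total degree less than $\kappa$, and there is a proper coloring with $\kappa$ colors.

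Write $\FF^d=\bigoplus_{i=1}^N\FF^{g_i+m}$. Call the last $\kappa m$ coordinates of the $i$th summand the \emph{ports} of block $i$, and allot $m$ ports to each color. Let $H_{Q,i}$ be the ports of the color of $Q$, and identify them with the slots of $Q$ in block $i$. From now on, $\pi_Q$ takes values in $\FF^d$.

\subsection{Coding the Symbols of a Block}

Fix a block $B=E_i$ and drop the index $i$. Write $T_a=S_a\cap B$ and $T_J=S_J\cap B$.

\begin{proposition}\label{prop:block}
There is a linear map $\Phi_B:\FF^B\to\FF^{g+m}$ such that, for every cluster $Q$ and every $a\in Q$, the space $V_a=\Phi_B(\FF^{T_a\setminus R_Q})$ satisfies:
\begin{enumerate}
\item[(i)] $V_a+\FF^{H_Q}=\FF^{g+m}$;
\item[(ii)] $V_a$ contains the unit vector of every port outside $H_Q$;
\item[(iii)] $\Phi_B(e)-\pi_Q(e)\in V_a$ for all $e\in R_Q\cap T_a$.
\end{enumerate}
\end{proposition}

We choose most coordinates of $\Phi_B$ at random. The remaining kernels of dissimilar users will be linearly independent, so the other coordinates can be prescribed on them separately.

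\begin{IEEEproof}
\emph{Step 1: Groups.} Fix a cluster $Q$. For $0\le j\le t$, partition $Q$ into the components of the graph that joins $a$ and $b$ when $|T_a\triangle T_b|\le\theta_j$. These $t+1$ partitions are nested, and $|Q|\le t$. So for some $j<t$ the partitions at $j$ and $j+1$ agree. Call their parts \emph{groups}, and put $h_Q=2t\theta_j\le h$.

Users in different groups of $Q$ have $|T_a\triangle T_b|>8t^2\theta_j$. For a group $P$, the spanning-tree argument gives $|T_P\setminus C_P|\le t\theta_j$. Hence the set $I_P=(C_P\cap B)\setminus R_Q$ satisfies
\begin{equation}\label{eq:core}
|I_P|\ge g-h_Q/2 .
\end{equation}

\emph{Step 2: A random map.} Define a linear map $\Psi$ by choosing the vectors $\Psi(e)\in\FF^g$, $e\in B$, independently and uniformly. Let $\Psi_x$ consist of its first $g-x$ coordinates, and put
\[
\Lambda_a(x)=\FF^{T_a}\cap\ker\Psi_x .
\]
Call a set $J$ of at least two users an \emph{$x$-circuit} if there are vectors $\lambda_a\in\Lambda_a(x)$, $a\in J$, that sum to zero and of which any $|J|-1$ are linearly independent.

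There are $F^{\sum_{a\in J}|T_a|-|T_J|}$ zero-sum tuples in $\prod_{a\in J}\FF^{T_a}$. A tuple of rank $|J|-1$ lies in $\ker\Psi_x$ with probability $F^{-(|J|-1)(g-x)}$. By Proposition~\ref{prop:blocks}(a),
\begin{equation}\label{eq:circuit}
\Pr\{J\text{ is an $x$-circuit}\}\le F^{|J|(m+x)-(|T_J|-g)} .
\end{equation}

Call two users \emph{neighbors} if their sets $T_a$ meet. A circuit is connected in the neighbor graph, since otherwise a proper subfamily of its vectors would sum to zero. We define three kinds of bad event, each attached to a connected set $J$.

\begin{itemize}
\item For a group $P\subseteq Q$, the map $\Psi_{h_Q}$ is not surjective on $\FF^{I_P}$. We attach this event to $J=\{a\}$ for one $a\in P$. By~\eqref{eq:core} and a union bound over hyperplanes, its probability is at most $F^{-h_Q/2}$.
\item A connected $J\subseteq Q$ that meets two groups is an $h_Q$-circuit. Here $|T_J|-g\ge4t^2\theta_j$. The exponent in~\eqref{eq:circuit} is at most $t(\theta_j+2t\theta_j)-4t^2\theta_j\le-t^2\theta_j$.
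\item A connected $J$ that meets two clusters is an $h$-circuit. Here $|T_J|\ge g+g/(8t)$ by Proposition~\ref{prop:blocks}(b), and also $|T_J|\ge|J|g/t$. Use the first bound if $|J|\le2t$ and the second otherwise. This gives $|T_J|-g\ge|J|g/(16t^2)\ge3h|J|$, so the exponent in~\eqref{eq:circuit} is at most $-h|J|$.
\end{itemize}
Each connected $J$ thus carries at most one bad event. That event has probability at most $2^{-\theta_0|J|}$ and depends only on the vectors $\Psi(e)$ with $e\in T_J$.

\emph{Step 3: Avoiding the bad events.} We use the Lov\'asz local lemma~\cite[Lemma~5.1.1]{alonspencer}. It says that all these events can be avoided if there are numbers $z_J\in[0,1)$ such that the event of $J$ has probability at most $z_J\prod_{J'}(1-z_{J'})$. The product is over the other events that share a variable with it.

Take $z_J=2^{(1-\theta_0)|J|}$. Each user $a$ has at most $\Gamma=2tg$ neighbors, counting itself. A connected $k$-set can be traversed by a walk of $2(k-1)$ steps from any of its members. So at most $\Gamma^{2k}$ connected $k$-sets contain a neighbor of $a$. Our constants satisfy $G\le\theta_0^3$, and hence
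\[
6\Gamma^2\le216t^2G^2\le\theta_0^7\le2^{\theta_0}.
\]
The sum of $z_{J'}$ over all connected $J'$ containing a neighbor of $a$ is therefore at most $\sum_{k\ge1}3^{-k}=1/2$. Applying this to each $a\in J$ shows that the product is at least $2^{-|J|}$, as required. Fix a map $\Psi$ for which no bad event occurs.

\emph{Step 4: Independence.} Define
\[
\Lambda_Q=\sum_{a\in Q}\Lambda_a(h),\qquad \Lambda'_P=\sum_{a\in P}\Lambda_a(h_Q)\subseteq\Lambda_Q .
\]
We claim that the sum of the $\Lambda_Q$ over all clusters is direct. If not, take a relation $\sum_{a\in J}\lambda_a=0$, with $\lambda_a\in\Lambda_a(h)$, whose partial sum over some cluster is nonzero. Choose it with $|J|$ minimal. Then $J$ meets two clusters.

Suppose that a proper subfamily of the $\lambda_a$ satisfies a nontrivial linear relation. By minimality, all its cluster sums vanish. Subtracting a suitable multiple of it shortens the original relation without changing the cluster sums, which is impossible. So $J$ is an $h$-circuit, a contradiction.

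The same argument shows that, within each cluster, the sum of the $\Lambda'_P$ over its groups is direct.

\emph{Step 5: Prescribing the other coordinates.} Fix a group $P\subseteq Q$. Choose $A\subseteq I_P$ of size $g-h_Q$ such that $\Psi_{h_Q}$ is bijective on $\FF^A$. For $e\in T_P\setminus A$, let $\tilde e$ be the unique vector in $(e+\FF^A)\cap\ker\Psi_{h_Q}$. These vectors form a basis of $\Lambda'_P$.

We give each $\tilde e$ a target $y_e\in\FF^{g+m}$, supported on the last $h_Q+m$ coordinates. These coordinates include all ports.
\begin{itemize}
\item If $e\in R_Q$, put $y_e=\pi_Q(e)$.
\item By~\eqref{eq:core}, $|I_P\setminus A|\ge h_Q/2\ge\kappa m$. Give $(\kappa-1)m$ of these symbols the unit vectors of the ports outside $H_Q$.
\item Each $a\in P$ holds exactly $h_Q-(\kappa-1)m$ of the remaining symbols. This is also the number of non-ports among the last $h_Q+m$ coordinates. Choose the remaining targets on those coordinates by a good map for the users of $P$, which exists by $t$-sufficiency.
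\end{itemize}

By Step~4, there is a linear map $\Phi_Q:\Lambda_Q\to\FF^{g+m}$ whose first $g-h_Q$ coordinates are $\Psi_{h_Q}$ and which meets the targets of all groups of $Q$. Its first $g-h$ coordinates vanish. Again by Step~4, the last $h+m$ coordinates of all the maps $\Phi_Q$ have a common linear extension $\chi$ to $\FF^B$. Put $\Phi_B=(\Psi_h,\chi)$. Then $\Phi_B=\Phi_Q$ on each $\Lambda_Q$.

Now let $a\in P$. The space $V_a$ contains $y_e$ for all $e\in T_a\setminus(R_Q\cup A)$. These targets span the last $h_Q+m$ coordinates other than $H_Q$, which gives (ii). For (iii), note that $\Phi_B(e)-\pi_Q(e)=\Phi_B(e-\tilde e)$ and $e-\tilde e\in\FF^A$.

For (i), it remains to show that the first $g-h_Q$ coordinates of $\Phi_B$ are bijective on $\FF^A$. Suppose that they vanish at $v\in\FF^A$. Then $\Psi_h(v)=0$, so $v\in\Lambda_Q$. On $\Lambda_Q$ these coordinates equal $\Psi_{h_Q}$, and hence $v=0$.
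\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Part 2) follows from Propositions~\ref{prop:map} and~\ref{prop:few}. We now prove part 1), and then the corollary.

\subsection{Each User Decodes Locally}

Define $\Phi:\FF^E\to\FF^d$ by
\[
\Phi(e)=\begin{cases}
\Phi_{E_i}(e),& e\in E_i,\ i\ge1,\\
\sum_{Q:\,e\in S_Q}\pi_Q(e),& e\in E_0,
\end{cases}
\]
where $\Phi_{E_i}$ maps into the $i$th summand of $\FF^d$. Each $\Phi(e)$ has weight at most $\max\{3G+m,ts\}$.

Fix a user $a$ in a cluster $Q$, and let $V_{a,i}$ be its space from Proposition~\ref{prop:block} in block $i$. The \emph{cost} of a vector in $\FF^d$ is the least weight of a preimage in $\FF^{S_a}$, or infinity if there is none. We bound costs in four stages.

\begin{enumerate}
\item Each vector of $V_{a,i}$ costs at most $g_i\le3G$.
\item For $e\in S_a\cap X_Q$, the vector $\pi_Q(e)$ costs at most $4tsG$. For $e\in R_{Q,i}$, this follows from (iii). For $e\in E_0$, the difference $\Phi(e)-\pi_Q(e)$ is a sum of fewer than $t$ vectors $\pi_{Q'}(e)$, with $Q'\ne Q$, each supported on at most $s$ ports. By the coloring, such a port in block $i$ lies outside $H_{Q,i}$. By (ii), its unit vector costs at most $3G$.
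\item Since $\pi_Q$ is good and $s$-sparse, the unit vector of each port in $H_{Q,i}$ costs at most $4ts^2G$.
\item By (i), any unit vector of the $i$th summand is a vector of $V_{a,i}$ plus a combination of the $m$ ports in $H_{Q,i}$. It costs at most $w=5mts^2G$.
\end{enumerate}

All costs are finite and $|S_a|=d$, so $\Phi$ is bijective on $\FF^{S_a}$. Thus $\Phi$ is good and $w$-sparse. Proposition~\ref{prop:map} gives part 1) with $r(t)=2w^2+1$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

First let $F\ge t$. If $d\ge d_0(t)$, apply Theorem~\ref{thm:main}. Otherwise, choose the vectors $\Phi(e)\in\FF^d$ one at a time. For each holder of $e$, the vectors already chosen for its symbols span a proper subspace. At most $t\le F$ proper subspaces cannot cover $\FF^d$, so we can avoid them all. The resulting map is good and $d$-sparse, with $d<d_0(t)$.

In general, put $k=\lceil\log_Ft\rceil$, and view every $k$ symbols of a message as one symbol of the field of order $F^k\ge t$. The function obtained over that field is $\FF$-linear and optimal over $\FF$. Its locality grows by at most a factor $k$. \hfill$\blacksquare$

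\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The pattern is built from prefixes of several streams, as in the definition of universally decodable matrices~\cite{tavildar}. Its users lie on a Sierpi\'nski tetrahedron. The counting was suggested by Eggleston's bound on packing a triangle with inverted triangles~\cite{eggleston}, but does not use it.

\subsection{The Pattern}

Choose $k$ with $4^{k+1}\le t<4^{k+2}$. Take four streams, each made of $2^k$ segments of $\mu$ symbols. For $x\in\mathbb Z_{\ge0}^4$ with coordinate sum $|x|\le2^k$, let $M(x)$ consist of the first $x_u$ segments of stream $u$, for $u=1,\dots,4$. Each user will be a vector $x$ with $|x|=2^k$, and it is missing exactly $M(x)$. Thus $\ell=2^k\mu$.

Let $\mathbf e_1,\dots,\mathbf e_4$ be the unit vectors of $\mathbb Z^4$. A \emph{tetrahedron} of level $j$ has a \emph{base} $y$ with $|y|=2^k-2^j$, and four \emph{corners} $y+2^j\mathbf e_u$. If $j\ge1$, its four \emph{children} are the tetrahedra of level $j-1$ with bases $y+2^{j-1}\mathbf e_u$.

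Start from the tetrahedron of level $k$ with base $0$, and take all its descendants. The users are all their corners. Each corner of a parent is a corner of a child, so there are at most $4\cdot4^k\le t$ users. Every symbol is known to a corner of the root. All symbols of a segment have the same holders, so all message lengths are multiples of $\mu$.

\subsection{Changing One Function Symbol}

Let $\ff$ be optimal, and fix a message vector $W$. For each $1\le i\le\ell$, choose $z^{(i)}\in\FF^\ell$ that differs from $\ff(W)$ in coordinate $i$ and nowhere else.

For a user $x$, consider the $F^\ell$ vectors that agree with $W$ outside $M(x)$. On them $\ff$ is injective, and hence a bijection onto $\FF^\ell$. So exactly one of them, say $W^{x,i}$, is mapped to $z^{(i)}$. Let $D_i(x)\subseteq M(x)$ be the nonempty set on which it differs from $W$. By uniqueness, for any users $x$ and $x'$,
\begin{equation}\label{eq:unique}
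D_i(x)\subseteq M(x')\ \Longrightarrow\ D_i(x')=D_i(x).
\end{equation}

Call a tetrahedron with base $y$ \emph{quiet} for $i$ if $D_i(x)\subseteq M(y)$ for some user $x$, and \emph{active} otherwise. By~\eqref{eq:unique}, every corner $x'$ of a quiet tetrahedron has $D_i(x')\subseteq M(y)$. The root is active for all $i$, since $M(0)=\emptyset$.

\begin{proposition}\label{prop:active}
An active tetrahedron of positive level has at least three active children.
\end{proposition}

\begin{IEEEproof}
Suppose that two children, with bases $y+\tau\mathbf e_u$ and $y+\tau\mathbf e_v$, are quiet. They share the corner $x=y+\tau\mathbf e_u+\tau\mathbf e_v$. Hence
\[
D_i(x)\subseteq M(y+\tau\mathbf e_u)\cap M(y+\tau\mathbf e_v)=M(y),
\]
and the parent is quiet.
\end{IEEEproof}

\subsection{Some User Must Read Many Symbols}

By Proposition~\ref{prop:active}, for each $i$ at least $3^k$ of the $4^k$ tetrahedra of level $0$ are active. So one of them, with base $y$, is active for at least $(3/4)^k\ell=(3/2)^k\mu$ indices $i$.

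Let $x=y+\mathbf e_1$. For each of these indices, $D_i(x)$ meets $M(x)\setminus M(y)$, which is a single segment of $\mu$ symbols. Some symbol $e$ therefore lies in $D_i(x)$ for at least $(3/2)^k$ indices $i$.

For each such $i$, the vectors $W$ and $W^{x,i}$ differ at $e$. They agree on all symbols held by user $x$, and their function values differ only in coordinate $i$. So, when the message vector is $W$, user $x$ must read coordinate $i$ to determine $W_e$. Finally, $\log_4(3/2)>0.29$ gives
\[
(3/2)^k\ge(4^k)^{0.29}>(t/16)^{0.29}. \qquad\blacksquare
\]

\section{Conclusions}

Once each user holds $d_0(t)$ symbols, any field that gives optimal linear functions for $t$ users also gives local ones for $t$-wise sharing among any number of users. Under this condition, the existence of optimal binary functions shown in~\cite{ojk} extends from pairwise to five-wise sharing, and no further.

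Two gaps remain. For $F>2$, the largest admissible $t$ is only known to lie between $2F+1$ and $\binom{F+2}{2}-1$. Also, for the patterns of Corollary~\ref{cor}, the worst-case number of function symbols read per message symbol is only known to lie between $\Omega(t^{0.29})$ and $t^{O(t)}$.

\appendices
\section{Six-Wise Sharing Can Rule Out Optimal Binary Functions}

We prove Theorem~\ref{thm:six}. The core is the classical fact that there are no $F$ mutually orthogonal Latin squares of order $F$. See~\cite{feder,yu} for related field-size obstructions in network coding.

Take disjoint sets $Z$ and $Y$ of $F+2$ and $d-2$ symbols, respectively. For each pair of symbols in $Z$, introduce a user that knows this pair and all of $Y$. Give each of the other $L-t$ users a private message of $d$ symbols. Each symbol of $Z$ is known to $F+1$ users, and each symbol of $Y$ to $t$ users. So the pattern is $t$-wise, and it is $(F+1)$-wise when $d=2$.

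Suppose that $\ff$ is optimal. For every $a$, the map $W\mapsto(\ff(W),W_{S_a})$ is an injection between sets of equal size, and hence a bijection. Fix the values of $\ff(W)$ and $W_Y$. Exactly $F^2$ vectors $W$ remain, and on them each pair of coordinates in $Z$ takes every value exactly once.

Fix one of these vectors. At each of the $F+2$ coordinates in $Z$, exactly $F-1$ of the others agree with it, and none agrees with it at two of these coordinates. Thus $(F+2)(F-1)\le F^2-1$, which is false for every $F\ge2$. \hfill$\blacksquare$

\end{document}
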